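# Deep Learning for Individual Parameter Functions: Componentwise Rates and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study structural models whose parameters are functions of covariates. Farrell, Liang, and Misra prove a single deep learning rate for all of these functions, set by the least smooth one. We give a separate rate for each. We assume bounded parameter functions, a Lipschitz loss with quadratic conditional curvature, and an expected score that is Hölder smooth of order above one in the parameter. Let $\alpha_k$ measure the cost of approximating the $k$th function by ReLU networks (dimension divided by smoothness, for Hölder functions), and let $\alpha=\max_k\alpha_k$. An estimator that does not use these exponents has squared error of order
$$n^{-2/(2+\alpha_k)}+n^{-2/\alpha}+n^{-2(1+\omega)/(2+\alpha)},$$
with a factor $\log^2n$ on the middle term when $\alpha\omega=2$. The known index $\omega\in(0,1]$ describes the loss. It is $1$ under bounded third derivatives and $2/3$ for quantile regression with a Lipschitz density. The covariate distribution is arbitrary, and the conditional Hessian need not be continuous in the covariates. With at least two parameter functions and two continuous covariates, we exhibit at each level of regularity a loss for which all three terms are necessary over these approximation classes. Median regression is one such loss. The estimator is not computationally efficient.

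**Keywords:** Deep Learning, Heterogeneity, M-Estimation, Minimax Rates, Quantile Regression

## 1 Introduction

This paper asks how well deep learning can recover one parameter function of a structural model when the others are harder to learn. The setting is that of Farrell, Liang, and Misra (2021, henceforth FLM). A parametric loss $\ell(Y,T,\theta)$ is enriched by letting $\theta$ depend on characteristics $X$. Consider a logit model of demand. Its intercept absorbs every source of baseline taste and may be irregular. Its price coefficient, which is what a pricing decision needs, may be much simpler.

Theorem 1 of FLM bounds the squared error of every component by $n^{-p/(p+d_C)}\log^8n$. Here $d_C$ counts the continuous covariates and $p$ is a smoothness common to all components. For scalar regression, ReLU networks attain the optimal rate $n^{-2p/(2p+d_C)}$. Schmidt-Hieber (2020) and Kohler and Langer (2021) showed this up to logarithms, and Nagler (2026) removed the logarithms. Even that rate, carried over to a structural model, would charge the price coefficient for the roughness of the intercept.

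We show that much of this cost, and often all of it, can be avoided. Suppose component $k$ has smoothness $p_k$, and let $p=\min_kp_k$. Suppose the loss has bounded derivatives up to order three and satisfies FLM's curvature condition conditionally on $X$. Then we obtain a network with
$$\mathbb E\|\hat\theta_k-\theta_{0k}\|^2_{L_2(X)}\lesssim n^{-2p_k/(2p_k+d_C)}+n^{-2p/d_C}.\tag{1.1}$$
This is never slower than $n^{-2p/(2p+d_C)}$, and it is polynomially faster whenever $p_k>p$. If $p\ge d_C/2$, every component attains its own optimal regression rate.

The general result goes further. It covers nondifferentiable losses, including the quantile loss that FLM leave out, provided the expected score is smooth. It covers compositional functions and smooth transformations of the parameters. It also adapts to the complexity of the functions. For less regular losses a third term joins those in (1.1), and we prove lower bounds for all three terms over network approximation classes.

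Section 2 sets out the framework. Section 3 gives the estimator and its rates, and Section 4 the lower bounds. Section 5 treats examples and Section 6 concludes. Related work is discussed next to the results it bears on. The appendix contains the proofs.

## 2 A Framework for Learning One Function at a Time

We observe independent copies $w_1,\dots,w_{2n}$ of $W=(Y,T,X)$. The covariates have any distribution on $\mathcal X=[-1,1]^{d_C}\times\{0,1\}^{d_X-d_C}$. The true parameter function $\theta_0:\mathcal X\to[-1,1]^m$ minimizes $\mathbb E[\ell(W,\theta(X))]$. The target is
$$\tau_0(x)=H(x,\theta_0(x))$$
for a known scalar $H$. The leading case is $H(x,b)=b_k$, which gives $\tau_0=\theta_{0k}$.

We write $|\cdot|$ for Euclidean and operator norms, and $\lesssim$ for inequality up to a constant free of $n$. The Hölder norm of order $p$ bounds the derivatives up to order $\lceil p\rceil-1$, together with the $(p+1-\lceil p\rceil)$-Hölder constants of the highest ones.

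We measure complexity by description length. Let $\mathcal N$ contain all fully connected scalar ReLU networks, with output clipped to $[-1,1]$, whose parameters lie in $2^{-B}\mathbb Z\cap[-2^B,2^B]$ for some integer $B\ge1$. A network of width $N$, depth $D$, and $P$ parameters has length $3BP+N+D+B$. Let $L(f)$ be the least length of a network computing $f$, except that $L(0)=1$. Each triple $(N,D,B)$ admits at most $e^{3BP}$ networks, so
$$\sum_{f\in\mathcal N}e^{-L(f)}\le1.\tag{2.1}$$
For $f\in\mathcal N^m$ put $L(f)=\sum_kL(f_k)$, so that (2.1) also holds on $\mathcal N^m$. The set $\mathcal N_n=\{f\in\mathcal N:L(f)\le n\}$ is finite. For $f:\mathcal X\to[-1,1]$ define
$$K(f,\epsilon)=\inf\{L(g):g\in\mathcal N,\ \|g-f\|_\infty\le\epsilon\},$$
$$\mathcal A(\alpha,A)=\{f:K(f,\epsilon)\le A\epsilon^{-\alpha}\text{ for all }0<\epsilon\le1\}.$$
These classes contain the usual smoothness models.

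**Lemma 1.** *Let all functions below take values in $[-1,1]$. In each case $A$ depends only on dimensions, smoothness orders, norm bounds, and the number of compositions.*

*(a) Suppose $f$ depends on $d\ge1$ continuous covariates and has bounded Hölder norm of order $p$ at each value of the binary ones. Then $f\in\mathcal A(d/p,A)$.*

*(b) Suppose $f$ is built from functions as in (a) by finitely many compositions. Each outer function is either a ReLU network of bounded size and weights, or a $d$-variate function with bounded Hölder norm of order $p\ge1$. Then $f\in\mathcal A(\alpha,A)$, where $\alpha$ is the largest ratio $d/p$ that occurs.*

Our starting point is FLM's orthogonal score $H-H_\theta^\top\Lambda^{-1}\ell_\theta$, where $\Lambda$ is the conditional Hessian. Regressing this score on $X$ would remove the first-order effect of errors in a pilot estimator. But FLM's Theorem 1 assumes no smoothness of $\Lambda$ in $x$, and without some such condition $\Lambda$ cannot be learned at any uniform rate.

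We use only the positivity of $\Lambda$. Suppose $|H_\theta|\le C_H$ and $\Lambda\succeq c_1I$. For any $v\ne0$,
$$\gamma=\frac{C_H}{c_1}\frac v{|v|}\quad\Longrightarrow\quad v^\top(H_\theta-\Lambda\gamma)\le0.\tag{2.2}$$
So the bias can be pushed back in any one chosen direction without knowing $\Lambda$. We pass through the sample once. At each observation we replace $\Lambda^{-1}H_\theta$ by such a $\gamma$, directed against the bias accumulated so far.

## 3 Structured Deep Learning with Sequential Debiasing

Let $\Theta=[-2,2]^m$ and $M(x,b)=\mathbb E[\ell(W,b)\mid X=x]$. The following conditions are imposed for almost every $x$ and all $b,\tilde b\in\Theta$.

**Assumption 1.** *The loss satisfies $|\ell(w,b)-\ell(w,\tilde b)|\le C_\ell|b-\tilde b|$. For some $c_1,c_2>0$,*
$$c_1|b-\theta_0(x)|^2\le M(x,b)-M(x,\theta_0(x))\le c_2|b-\theta_0(x)|^2.$$

This is FLM's Assumption 1 when that is imposed on all measurable functions with values in $\Theta$. The next assumption is additional. It separates the smoothness of the expected score from that of the realized score.

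**Assumption 2.** *There is a known score $\ell_\theta(w,b)$, with $|\ell_\theta|\le C_\ell$, such that $\Psi(x,b):=\mathbb E[\ell_\theta(W,b)\mid X=x]=\nabla_bM(x,b)$. For some $s>0$ and $\nu\in[0,1]$:*

*(i) the components of $\Psi(x,\cdot)$ have Hölder norm of order $1+s$ at most $C_\ell$;*

*(ii) $\mathbb E[|\ell_\theta(W,b)-\ell_\theta(W,\tilde b)|^2\mid X=x]\le C_\ell^2|b-\tilde b|^{2\nu}$.*

**Assumption 3.** *On $[-1,1]^m$ we have $|H(x,\cdot)|\le1$, and the gradient $H_\theta(x,\cdot)$ is bounded by $C_H$ and $C_H$-Lipschitz.*

Write $\Lambda(x,b)=\nabla^2_bM(x,b)$. The regularity of the loss enters our rates through one number,
$$\omega=\min\Big\{s,\ \frac s{s+1-\nu}\Big\}\in(0,1].$$
A loss with bounded derivatives up to order three has $s=\nu=\omega=1$.

### 3.1 The Estimator

The estimator uses tuning constants $\kappa,\lambda_1,C_a,\lambda_2$. Let $J_n=\lceil\log_2n\rceil$.

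**Step 1: a multiscale pilot.** For $1\le j\le J_n$ and $f,\tilde f\in\mathcal N_n^m$, compare the two networks only where they disagree at scale $2^{-j}$:
$$S_j(f,\tilde f)=\sum_{i=n+1}^{2n}\mathbf 1\{|f(x_i)-\tilde f(x_i)|>\kappa2^{-j}\}\big\{\ell(w_i,f(x_i))-\ell(w_i,\tilde f(x_i))\big\}+\lambda_1\{L(f)-L(\tilde f)\}.$$
Let $\hat f_j$ minimize $\max_{\tilde f}S_j(f,\tilde f)$, and set $\hat f_0=0$. Let $\Pi_r$ denote projection onto the centered Euclidean ball of radius $r$. The pilot $\bar\theta(x)$ is the projection onto $[-1,1]^m$ of
$$\sum_{j=1}^{J_n}\Pi_{6\kappa2^{-j}}\big(\hat f_j(x)-\hat f_{j-1}(x)\big).$$

**Step 2: sequential weights.** For $i\le n$, write $\bar\theta_i=\bar\theta(x_i)$ and $H_i=H_\theta(x_i,\bar\theta_i)$. Let $q=\lceil s\rceil$. Fix numbers $\beta_0,\dots,\beta_q$ such that $\sum_a\beta_aP(a/q)=P'(0)$ for every polynomial $P$ of degree at most $q$. For $0<h\le1$, let $\hat\Lambda_i(h)$ be the one-observation numerical Hessian with $k$th column
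$$h^{-1}\sum_{a=0}^q\beta_a\,\ell_\theta\big(w_i,\bar\theta_i+(a/q)he_k\big),$$
where $e_k$ is the $k$th unit vector.

A *test* is a tuple $\iota=(j,f,\tilde f,g,\tilde g,h,\eta)$. Here $j\ge1$ is an integer, $f,\tilde f\in\mathcal N_n^m$, $g,\tilde g\in\mathcal N_n$, and $h\le1$ and $\eta$ are integer powers of two. Define
$$u_{j,f}=(\bar\theta-f)\mathbf 1\{|\bar\theta-f|>9\kappa2^{-j}\},\qquad\phi_\iota=(g-\tilde g)(u_{j,f}-u_{j-1,\tilde f}),$$
$$a_{\iota,i}=C_a\big\{\eta h^s|\phi_\iota(x_i)|+\eta^2h^{2\nu-2}|\phi_\iota(x_i)|^2\big\},$$
$$\pi_\iota=\tfrac14\exp\{-L(f)-L(\tilde f)-L(g)-L(\tilde g)-j-|\log_2h|-|\log_2\eta|\}.$$
By (2.1), $\sum_\iota\pi_\iota\le1$. Let $\chi$ be clipping to $[-1,1]$. Start from $Q_{\iota,0}=\pi_\iota$, and for $i=1,\dots,n$ set
$$v_i=\sum_\iota Q_{\iota,i-1}e^{-a_{\iota,i}}\eta\,\phi_\iota(x_i),\qquad\gamma_i=\frac{C_H}{c_1}\frac{v_i}{|v_i|}\quad(\gamma_i=0\text{ if }v_i=0),$$
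$$Q_{\iota,i}=Q_{\iota,i-1}\exp\Big\{\chi\Big(\eta\,\phi_\iota(x_i)^\top\{H_i-\hat\Lambda_i(h)\gamma_i\}\Big)-a_{\iota,i}\Big\}.$$
The weight $\gamma_i$ uses observation $i$ only through $x_i$. This is what allows the Hessian to depend on the outcome.

**Step 3: network regression.** Put $z_i=H(x_i,\bar\theta_i)-\gamma_i^\top\ell_\theta(w_i,\bar\theta_i)$, and let
$$\hat\tau\in\arg\min_{g\in\mathcal N_n}\ \sum_{i=1}^n\{z_i-g(x_i)\}^2+\lambda_2L(g).$$

### 3.2 Convergence

Let $K_j=\sum_kK(\theta_{0k},2^{-j})$, and define
$$R_n=\min_J\Bigg[2^{-J}+\sum_{j=1}^J\min\Big\{2^{-j\omega}\Big(\frac{K_j}n\Big)^{1/2},\ 2^{-j}\Big(\frac{K_j}n\Big)^{\omega/2}\Big\}\Bigg].$$
The minimum runs over $J=0$ and those $1\le J\le J_n$ with $K_J\le n$.

**Theorem 1.** *Let Assumptions 1–3 hold. There are tuning constants and a constant $C$, all depending only on $(m,s,\nu,c_1,c_2,C_\ell,C_H)$, with the following property. For every $n\ge2$ and $t\ge1$, with probability at least $1-7e^{-t}$,*
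$$\|\hat\tau-\tau_0\|^2_{L_2(X)}+\frac1n\sum_{i=1}^n(\hat\tau-\tau_0)^2(x_i)\le C\Bigg[\inf_{g\in\mathcal N}\Big\{\|g-\tau_0\|^2_{L_2(X)}+\frac{L(g)}n\Big\}+R_n^2+\frac{t+\log n}n\Bigg].$$

The infimum is the bound one would have from direct noisy observations of $\tau_0$. The rest of the structural model enters through $R_n$ alone.

**Corollary 1.** *Let the conditions of Theorem 1 hold. Suppose every $\theta_{0k}$ lies in $\mathcal A(\alpha,A)$ and $\tau_0\in\mathcal A(\alpha_\tau,A)$, with $\alpha,\alpha_\tau>0$. If $\alpha\omega\ne2$, then uniformly over such distributions*
$$\mathbb E\|\hat\tau-\tau_0\|^2_{L_2(X)}\lesssim n^{-2/(2+\alpha_\tau)}+n^{-2/\alpha}+n^{-2(1+\omega)/(2+\alpha)}.\tag{3.1}$$
*If $\alpha\omega=2$, the middle term is multiplied by $\log^2n$. If $\omega=1$, both this factor and the third term can be dropped.*

The estimator uses none of $\alpha$, $\alpha_\tau$, or $A$. Taking $H=b_k$ and $\omega=1$, and applying Lemma 1(a), gives (1.1).

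**Remark 1 (Earlier componentwise rates).** Fan and Zhang (1999) treated unequal smoothness in linear varying coefficient models. Nie and Wager (2021), Kennedy (2023), and Foster and Syrgkanis (2023) obtain oracle rates from orthogonal losses. Their conditions involve the accuracy or smoothness of auxiliary functions such as the propensity score. Gao and Han (2020), Kennedy et al. (2024), and Liu and Neykov (2026) study minimax rates for Hölder treatment effects, and Kim (2026) treats kernel classes. For scalar linear functionals, Hirshberg and Wager (2021), Gu et al. (2026), and Gu (2026) use balancing weights that need little or no knowledge of the propensity score. Those papers are closest in spirit to Step 2. Theorem 1 gives an adaptive bound for a whole function, under a general and possibly nondifferentiable loss, with no regularity of $\Lambda$ in $x$. ♣

**Remark 2 (Sources of the method).** Description length penalties go back to Barron and Cover (1991). Step 1 uses pairwise comparisons in the manner of Birgé (2006) and Baraud, Birgé, and Sart (2017). Step 2 is an approachability argument (Blackwell, 1956), related to defensive forecasting (Vovk, Takemura, and Shafer, 2005). It truncates as in Catoni (2012). The sum over scales is Dudley's (1967) chaining, with a truncation like that of Ossiander (1987). ♣

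## 4 Lower Bounds

Each term of (3.1) reflects a different obstacle. The first is ordinary regression error. The second arises when treatment assignment is correlated with fine features of another parameter function. The third arises when the model turns undetectable, mean-zero variation in one parameter into a systematic shift in another.

**Theorem 2.** *Let $m\ge2$, $d_C\ge2$, $s>0$, and $\nu\in[0,1]$. Let $\alpha_1,\dots,\alpha_m>0$, put $\alpha=\max_l\alpha_l$, and fix $k$. There is a loss for which the following holds whenever $c_1$ is small enough and $c_2,C_\ell,A$ are large enough. Let $\mathcal P$ contain the distributions that satisfy Assumptions 1 and 2 with $\theta_{0l}\in\mathcal A(\alpha_l,A)$ for all $l$. Then for large $n$,*
$$\inf_{\tilde\theta}\sup_{\mathcal P}\mathbb E\|\tilde\theta-\theta_{0k}\|^2_{L_2(X)}\gtrsim n^{-2/(2+\alpha_k)}+n^{-2/\alpha}+n^{-2(1+\omega)/(2+\alpha)},$$
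*where the infimum is over all estimators. When $\nu=1/2$, the loss can be taken to be $|y-b^\top t|$.*

For these losses, (3.1) is therefore the minimax rate up to constants whenever $\alpha\omega\ne2$ or $\omega=1$. The hard cases are simple compositions of univariate Hölder functions. Since $\omega\to0$ as $s\to0$, the theorem also explains why Assumption 2 is needed. Under Assumption 1 alone, no exponent better than $2/(2+\alpha)$ holds for every loss over these classes.

**Remark 3 (Isotropic Hölder balls).** Theorem 2 concerns the classes $\mathcal A$, which are larger than isotropic Hölder balls. On those balls we do not claim optimality when the first term of (3.1) fails to dominate. For a binary treatment with smoothness at most one, the $L_1$ rate of Gao and Han (2020) leaves the regression rate at the same threshold as (1.1), but is faster than (1.1) beyond it. ♣

## 5 Examples

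In both examples $T$ is bounded and $\mathbb E[TT^\top\mid X]\succeq cI$ for some $c>0$. Nothing else is assumed about how $T$ is assigned.

### 5.1 Binary Choice

The logit likelihood satisfies Assumptions 1 and 2 with $\omega=1$. Component $k$ attains its regression rate whenever $\alpha\le2+\alpha_k$. Take $d_C=4$, an intercept of smoothness 2, and a price coefficient of smoothness 6. For the price coefficient, FLM's bound is $n^{-1/3}\log^8n$. The optimal rate at the common smoothness is $n^{-1/2}$. Corollary 1 gives $n^{-3/4}$.

### 5.2 Quantile Regression

Let the conditional $u$-quantile of $Y$ be $\theta_0(X)^\top T$. Use the check loss, whose score is $t(\mathbf 1\{y\le b^\top t\}-u)$. Suppose the conditional density of $Y$ has bounded Hölder norm of order $s$ in $y$, and is bounded away from zero on the range of $b^\top t$. Then Assumptions 1 and 2 hold with $\nu=1/2$, so
$$\omega=\min\{s,\ 2s/(2s+1)\}.$$
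A Lipschitz density gives $\omega=2/3$. In the numerical example above, the slope is still estimated at rate $n^{-3/4}$. If instead $\alpha=2$ and $\alpha_k=1/5$, the minimax rate for median regression in Theorem 2 is exactly $n^{-5/6}$. A smooth loss permits $n^{-10/11}$.

## 6 Conclusion

Under curvature and a smooth expected score, a simple parameter function can be learned polynomially faster than a more complex one in the same model. The gain depends on the loss through $\omega$ and requires no model for treatment assignment. Three questions remain open here. The estimator searches and sums over exponentially many networks, so a tractable version is needed. It takes $s$, $\nu$, and the constants in the assumptions as known. Finally, our bounds can differ by $\log^2n$ when $\alpha\omega=2$ and $\omega<1$.

## A Proofs for Deep Learning

### A.1 Proof of Lemma 1

We use Theorem 3.1 of Nagler (2026) at fixed depth. It states that for every $p>0$ and $d\ge1$ there is a constant $C$ with the following property. For all $N\ge2$, each function in the unit Hölder ball of order $p$ on $[0,1]^d$ is uniformly within $C(N^2\log N)^{-p/d}$ of a ReLU network of width at most $CN$, depth at most $C$, and parameters bounded by one.

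Call $f$ *$\alpha$-realizable* if, for each $\epsilon\le1$, it is uniformly within $\epsilon$ of a network of bounded depth and parameters whose width satisfies $N^2\log N\lesssim\epsilon^{-\alpha}$. After rescaling, the cited theorem shows that Hölder functions are $(d/p)$-realizable.

Realizability is preserved, with the largest exponent, under composition with a Lipschitz realizable outer function. To see this, run the inner networks in parallel, clip their outputs, and feed them to the outer network. Widths and depths add, and errors add up to the Lipschitz constant. Binary covariates $x_D$ are handled by the fixed outer network
$$\sum_v\big(f_v+1-2\|x_D-v\|_1\big)_+-1,$$
where $f_v$ is the restriction of $f$ to $x_D=v$. So all functions in the lemma are realizable with the stated exponents.

It remains to round the parameters. We may enlarge $N$ so that $N\ge\epsilon^{-\alpha/4}$. At bounded depth and parameter size, the output is $N^{O(1)}$-Lipschitz in the parameters. Rounding with some $B\lesssim\log N$ therefore adds error at most $\epsilon$. The resulting length is $O(N^2\log N)=O(\epsilon^{-\alpha})$. ∎

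### A.2 The Pilot

In Sections A.2–A.4, fix $t\ge1$ and let $J$ attain the minimum in $R_n$. Put $f_0=0$. For $1\le j\le J$, choose $f_j\in\mathcal N_n^m$ with $L(f_j)=K_j$ and $|f_j-\theta_0|\le\sqrt m\,2^{-j}$. Write $\delta=\bar\theta-\theta_0$ and $\delta_i=\delta(x_i)$. Take
$$\kappa=\max\{2\sqrt m,\ (8mc_2/c_1)^{1/2}\},\qquad\lambda_1=\max\{2\sqrt m\,C_\ell,\ 16C_\ell^2/c_1\}.$$

**Lemma 2.** *With probability at least $1-2e^{-t}$, for all $1\le j\le J$,*
$$n_j:=\#\{i\le n:|\delta_i|>8\kappa2^{-j}\}\lesssim4^j(K_j+t+j).$$

*Proof.* Fix $j$. For $f\in\mathcal N_n^m$, let $D_f=|f-f_j|\mathbf 1\{|f-f_j|>\kappa2^{-j}\}$, and let $\xi_f$ be a generic summand of $S_j(f,f_j)$. Where $D_f>0$, we have $|f_j-\theta_0|\le\sqrt m\,D_f/\kappa\le D_f/2$. Assumption 1 gives
$$\mathbb E[\xi_f\mid X]\ge(c_1/4-mc_2/\kappa^2)D_f^2\ge c_1D_f^2/8,\qquad|\xi_f|\le C_\ell D_f\le\lambda_1.$$
Since $e^z\le1+z+z^2$ for $|z|\le1$,
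$$\mathbb Ee^{-\xi_f/\lambda_1}\le\exp\{-c_1\mathbb ED_f^2/(16\lambda_1)\}.$$
By Markov's inequality and (2.1), with probability at least $1-e^{-t-j}$,
$$S_j(f,f_j)\ge\frac{c_1n}{16}\mathbb ED_f^2-\lambda_1(K_j+t+j)\quad\text{for all }f.\tag{A.1}$$

The function $S_j$ is antisymmetric, so (A.1) implies $\max_fS_j(f_j,f)\le\lambda_1(K_j+t+j)$. By the definition of $\hat f_j$, the same bound holds for $S_j(\hat f_j,f_j)$. Applying (A.1) to $\hat f_j$ gives $\int D_{\hat f_j}^2\,dP_X\lesssim(K_j+t+j)/n$. On the set $E_j=\{|\hat f_j-\theta_0|>2\kappa2^{-j}\}$ we have $D_{\hat f_j}>\kappa2^{-j}$. Hence
$$P_X(E_j)\lesssim4^j(K_j+t+j)/n.$$

The set $E_0$ is empty. Outside $E_1\cup\dots\cup E_j$, the first $j$ projections in the pilot are inactive, so the first $j$ terms sum to $\hat f_j$. The remaining terms have total norm at most $6\kappa2^{-j}$. Thus $|\delta|\le8\kappa2^{-j}$ there. Since $K_j$ is nondecreasing,
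$$\bar p_j:=P_X(|\delta|>8\kappa2^{-j})\lesssim4^j(K_j+t+j)/n.$$

Given the pilot, $n_j$ is binomial and $\mathbb Ee^{n_j}\le e^{2n\bar p_j}$. So $n_j\le2n\bar p_j+t+j$ except with probability $e^{-t-j}$. Summing the failure probabilities over $j$ completes the proof. ∎

### A.3 The Weights

Let $\Lambda_i=\Lambda(x_i,\bar\theta_i)$ and $r_i=H_i-\Lambda_i\gamma_i$. Let $N_i$ count the indices $l\le i$ at which $\Lambda_l\succeq c_1I$ fails. Write $\mathbb E_i$ for expectation given the pilot sample, $w_1,\dots,w_{i-1}$, and $x_i$.

**Lemma 3.** *If $C_a\ge1$ is large enough, then with probability at least $1-2e^{-t}$ every test satisfies*
$$\eta\sum_{i=1}^nr_i^\top\phi_\iota(x_i)\le2\sum_{i=1}^na_{\iota,i}+2\log(1/\pi_\iota)+2t+N_n.$$

*Proof.* Taylor's theorem and Assumption 2(i) give $|\mathbb E_i\hat\Lambda_i(h)-\Lambda_i|\lesssim h^s$. Since $\sum_a\beta_a=0$, Assumption 2(ii) gives $\mathbb E_i|\hat\Lambda_i(h)|^2\lesssim h^{2\nu-2}$. Put
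$$B_{\iota,i}=\eta\,\phi_\iota(x_i)^\top r_i,\qquad\hat B_{\iota,i}=\eta\,\phi_\iota(x_i)^\top\{H_i-\hat\Lambda_i(h)\gamma_i\}.$$
The weight $\gamma_i$ is bounded and is fixed under $\mathbb E_i$. For large $C_a$, therefore,
$$|\mathbb E_i\hat B_{\iota,i}-B_{\iota,i}|+\mathbb E_i\hat B_{\iota,i}^2\le a_{\iota,i}.$$
For every real $z$ we have $e^{\pm\chi(z)}\le1\pm z+z^2$. Hence
$$\mathbb E_ie^{\pm\chi(\hat B_{\iota,i})}\le1\pm B_{\iota,i}+a_{\iota,i}.\tag{A.2}$$

Let $\Phi_i=\sum_\iota Q_{\iota,i}$. We always have $\Phi_i\le e\,\Phi_{i-1}$. Also $\eta|\phi_\iota(x_i)|e^{-a_{\iota,i}}\le1$, so the series defining $v_i$ converges absolutely. The upper sign in (A.2), together with $(1+a)e^{-a}\le1$, yields
$$\mathbb E_i\Phi_i\le\Phi_{i-1}+v_i^\top r_i.$$
When $\Lambda_i\succeq c_1I$, the last term is nonpositive by (2.2). It follows that $e^{-N_i}\Phi_i$ is a nonnegative supermartingale starting at most at one. With probability at least $1-e^{-t}$ we then have $\Phi_n\le e^{t+N_n}$, and so for all $\iota$
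$$\sum_i\chi(\hat B_{\iota,i})\le\sum_ia_{\iota,i}+\log(1/\pi_\iota)+t+N_n.$$

The lower sign in (A.2), together with $1+z\le e^z$, shows that
$$\sum_\iota\pi_\iota\exp\Big\{\sum_i\big(B_{\iota,i}-a_{\iota,i}-\chi(\hat B_{\iota,i})\big)\Big\}$$
has mean at most one. With probability at least $1-e^{-t}$, therefore, for all $\iota$
$$\sum_iB_{\iota,i}\le\sum_i\chi(\hat B_{\iota,i})+\sum_ia_{\iota,i}+\log(1/\pi_\iota)+t.$$
Combining the two bounds proves the lemma. ∎

### A.4 Proof of Theorem 1

For $g,\tilde g\in\mathcal N_n$, put
$$\Delta_i=(g-\tilde g)(x_i),\qquad V=\sum_{i=1}^n\Delta_i^2,\qquad U=L(g)+L(\tilde g)+nR_n^2+t+\log n.$$
We first show that, with probability at least $1-5e^{-t}$, all such pairs satisfy
$$\sum_{i=1}^n\Delta_i\{z_i-\tau_0(x_i)\}\le V/16+C_*U,\tag{A.3}$$
where $C_*$ does not depend on $\lambda_2$. The summands are bounded, so we may assume $U\le n$. We work on the events of Lemmas 2 and 3.

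*Expansion.* By Assumption 1, $\Psi(x,\theta_0(x))=0$ and $\Lambda(x,\theta_0(x))\succeq2c_1I$. Expand $H$ and $\Psi$ around $\bar\theta_i$. Since $\omega\le\min\{s,1\}$,
$$z_i-\tau_0(x_i)=\xi_i+r_i^\top\delta_i+O(|\delta_i|^{1+\omega}),\qquad\xi_i=-\gamma_i^\top\{\ell_\theta(w_i,\bar\theta_i)-\Psi(x_i,\bar\theta_i)\}.$$

*Noise.* The $\xi_i$ are bounded and $\mathbb E_i\xi_i=0$. By Hoeffding's lemma, $\mathbb E_i\exp\{c(\Delta_i\xi_i-\Delta_i^2/32)\}\le1$ for a small constant $c>0$. By (2.1), with probability at least $1-e^{-t}$, all pairs satisfy
$$\sum_i\Delta_i\xi_i\le V/32+U/c.\tag{A.4}$$

*A summation bound.* Put $Z_j=K_j+U$ and $\bar n_j=\min\{n,4^jZ_j\}$. Lemma 2 gives $n_j\lesssim\bar n_j$. Since $Z_j\le2n$, we also have $1/n\le Z_j/\bar n_j\le2$. Define
$$F_j(Z)=2^{-j}\min\{n,4^jZ\}^{(1-\omega)/2}Z^{\omega/2}.$$
Then $\sqrt nR_n=\sqrt n\,2^{-J}+\sum_{j\le J}F_j(K_j)$. Each $F_j$ is increasing, with $F_j(2Z)\le\sqrt2F_j(Z)$ and $F_j(Z)\le2^{-j\omega}\sqrt Z$. Consequently
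$$\sqrt n\,2^{-J}+\sum_{j\le J}F_j(Z_j)\lesssim\sqrt nR_n+\sqrt U\lesssim\sqrt U.\tag{A.5}$$

*Remainder.* Considering the first $j$ with $|\delta_i|>8\kappa2^{-j}$ shows that
$$|\delta_i|^{1+\omega}\lesssim2^{-J}+\sum_{j=1}^J2^{-j(1+\omega)}\mathbf 1\{|\delta_i|>8\kappa2^{-j}\}.$$
Moreover $2^{-j(1+\omega)}\bar n_j^{1/2}\le F_j(Z_j)$. Minkowski's inequality and (A.5) give
$$\sum_i|\delta_i|^{2+2\omega}\lesssim U.\tag{A.6}$$
By Cauchy–Schwarz, the remainder contributes $O(\sqrt{VU})$ to (A.3). The Hessian is Hölder continuous in $b$, so $\Lambda_i\succeq c_1I$ whenever $|\delta_i|$ is below a fixed constant. Thus (A.6) also gives $N_n\lesssim U$.

*Linear term.* Write $u_j=u_{j,f_j}$. Then $u_0=0$ and $|u_j-\delta|\le10\kappa2^{-j}$. Also $u_j$ vanishes unless $|\delta|>8\kappa2^{-j}$. Therefore
$$\delta=\sum_{j=1}^J(u_j-u_{j-1})+O(2^{-J}),\qquad|u_j-u_{j-1}|\le30\kappa2^{-j}\mathbf 1\{|\delta|>8\kappa2^{-j}\}.$$
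Apply Lemma 3 to the test $(j,f_j,f_{j-1},g,\tilde g,h,\eta)$, choosing powers of two $h\le1$ and $\eta$ with
$$h^{s+1-\nu}\asymp(Z_j/\bar n_j)^{1/2},\qquad\eta\asymp2^jh^{1-\nu}\{Z_j/(1+V)\}^{1/2}.$$
This choice may depend on the data, because the lemma holds for all tests at once. We have $j+|\log h|+|\log\eta|\lesssim\log n$, so $\log(1/\pi_\iota)+t+N_n\lesssim Z_j$. Further,
$$\sum_i|\phi_\iota(x_i)|\lesssim2^{-j}\sqrt{\bar n_jV},\qquad\sum_i|\phi_\iota(x_i)|^2\lesssim4^{-j}V.$$
It follows that
$$\begin{aligned}\sum_i\Delta_ir_i^\top(u_j-u_{j-1})(x_i)&\lesssim2^{-j}h^s\sqrt{\bar n_jV}+\eta h^{2\nu-2}4^{-j}V+Z_j/\eta\\&\lesssim2^{-j}\sqrt{\bar n_j(1+V)}\,(Z_j/\bar n_j)^{\frac s{2(s+1-\nu)}}\\&\lesssim\sqrt{1+V}\,F_j(Z_j).\end{aligned}$$
The last step uses $\omega\le s/(s+1-\nu)$ and $Z_j/\bar n_j\le2$.

The $r_i$ are bounded, so the $O(2^{-J})$ part of $\delta$ contributes $O(2^{-J}\sqrt{nV})$. By (A.5), the linear term and the remainder together are at most
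$$C\sqrt{(1+V)U}\le V/32+C'U.$$
Together with (A.4), this proves (A.3).

*Regression.* Take $\lambda_2=2C_*+1$, and put $U_0=nR_n^2+t+\log n$. Let $g$ minimize $\|g-\tau_0\|^2_{L_2(X)}+L(g)/n$ over $\mathcal N_n$. This minimum is at most twice the infimum over $\mathcal N$, because $g=0$ gives at most 2 and every network outside $\mathcal N_n$ gives more than 1. The definition of $\hat\tau$ implies
$$\sum_i(\hat\tau-\tau_0)^2(x_i)+\lambda_2L(\hat\tau)\le\sum_i(g-\tau_0)^2(x_i)+\lambda_2L(g)+2\sum_i(\hat\tau-g)(x_i)\{z_i-\tau_0(x_i)\}.$$
Apply (A.3), and use $(\hat\tau-g)^2\le2(\hat\tau-\tau_0)^2+2(g-\tau_0)^2$. This gives
$$\tfrac34\sum_i(\hat\tau-\tau_0)^2(x_i)+L(\hat\tau)\le\tfrac54\sum_i(g-\tau_0)^2(x_i)+C\{L(g)+U_0\}.\tag{A.7}$$

For a random variable $G\in[0,1]$, we have $\mathbb Ee^G\le e^{2\mathbb EG}$ and $\mathbb Ee^{-G}\le e^{-\mathbb EG/2}$. Apply these with $G=(f-\tau_0)^2(X)/4$, and use (2.1). With probability at least $1-2e^{-t}$,
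$$\sum_i(g-\tau_0)^2(x_i)\le2n\|g-\tau_0\|^2_{L_2(X)}+4t,$$
$$n\|f-\tau_0\|^2_{L_2(X)}\le2\sum_i(f-\tau_0)^2(x_i)+8\{L(f)+t\}\quad\text{for all }f\in\mathcal N_n.$$
Take $f=\hat\tau$ and combine these with (A.7). ∎

### A.5 Proof of Corollary 1

We have $K_j\le mA2^{j\alpha}$, and we may assume $n\ge mA$. Choose the largest $J\le J_n$ with $mA2^{J\alpha}\le n$. Then $2^{-J}\lesssim n^{-1/\alpha}+n^{-1}$.

For $2^j\le n^{1/(2+\alpha)}$, bound the $j$th summand of $R_n$ by $Cn^{-1/2}2^{j(\alpha/2-\omega)}$. These terms total $O(n^{-1/2}\log n+n^{-(1+\omega)/(2+\alpha)})$.

For the remaining $j$, use the bound $Cn^{-\omega/2}2^{j(\alpha\omega/2-1)}$. If $\alpha\omega\ne2$, this geometric sum is controlled by its endpoints and is $O(n^{-(1+\omega)/(2+\alpha)}+n^{-1/\alpha})$. If $\alpha\omega=2$, it is $O(n^{-1/\alpha}\log n)$.

Approximating $\tau_0$ to accuracy $n^{-1/(2+\alpha_\tau)}$ bounds the infimum in Theorem 1 by $Cn^{-2/(2+\alpha_\tau)}$. This term absorbs $n^{-1}\log^2n$. Integrating the tail bound over $t$ gives (3.1).

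Finally, let $\omega=1$. Then $n^{-4/(2+\alpha)}\le n^{-2/\alpha}+n^{-1}$. The boundary case $\alpha=2$ contributes $n^{-1}\log^2n$, which is absorbed. ∎

## B Proof of Theorem 2

We use the second moment method for mixtures (Ingster and Suslina, 2003). Perturbing assignment and outcomes jointly is an idea of Robins et al. (2009). Relabel the coordinates so that $k=m$.

### B.1 The Models

Let $T$ take the values $t_l=e_l$ for $l<m$ and $t_m=e_m-\sum_{l<m}e_l$, which we call arms. Set $\ell(w,b)=\rho(y,b^\top t)$, where $\rho(y,a)$ has a bounded score for $|a|\le2m$.

Call a law $P$ of $Y$ *regular* if the following hold on $[-2m,2m]$, with fixed constants:

- the expected score $\Psi_P$ has bounded Hölder norm of order $1+s$, and its derivative is at least a positive constant;
- the score obeys Assumption 2(ii);
- $\Psi_P$ has a zero $a(P)\in[-1/m,1/m]$.

Suppose that, given $X=x$, each arm $l$ has probability at least $1/(2m)$ and a regular outcome law $P_l$. The $t_l$ span $\mathbb R^m$, so Assumptions 1 and 2 hold with
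$$\theta_{0l}=a(P_l)\quad(l<m),\qquad\theta_{0m}=\sum_{l=1}^ma(P_l).$$

Fix a smooth, compactly supported $\zeta$ with $\zeta(a)=a$ on $[-2,2]$. For small $\delta>0$, define
$$\begin{aligned}&h=\delta^{1/(s+1-\nu)},&&Z_\pm(a)=\pm h^{1+s}\zeta(a/h),&&\text{if }s\ge\nu,\\&h=\delta,&&Z_\pm(a)=h^{1+s}\zeta(a/h)^2,&&\text{if }s<\nu.\end{aligned}$$
These functions have bounded Hölder norm of order $1+s$, and their derivatives are $O(h^s)$. We need two families of regular laws, indexed by small $q$ and $\delta$.

1. Laws $P^q$, affine in $q$, with $a(P^q)=q$ and $\chi^2(P^q\|P^0)\lesssim q^2$.
2. Laws $P_\pm$ whose expected scores on $[-1,1]$ are a fixed multiple of $a\mp\delta+Z_\pm(a)$. Their average $\bar P$ must satisfy $\chi^2(P_\pm\|\bar P)\lesssim\delta^2$.

*Median regression, $\nu=1/2$.* Here $\rho=|y-a|$ and $\Psi_P=2F-1$, where $F$ is the distribution function of $P$. Take a smooth distribution function $F_0$ equal to $1/2+c_0a$ on $[-2m,2m]$, with $c_0>0$. Take a smooth $\vartheta$ equal to one on $[-1,1]$ and supported in $[-2,2]$. Give $P^q$ and $P_\pm$ the distribution functions
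$$F_0-c_0q\vartheta\qquad\text{and}\qquad F_0+c_0(\mp\delta\vartheta+Z_\pm).$$
For small $q$ and $\delta$, their densities lie in $[c_0/2,2c_0]$ on $[-2m,2m]$, and the laws are regular. The bound for $P^q$ is immediate. Also
$$\chi^2(P_\pm\|\bar P)\lesssim\delta^2+\int(Z_+'-Z_-')^2\lesssim\delta^2,$$
because the integral is zero if $s<1/2$ and is $O(h^{2s+1})=O(\delta^2)$ otherwise.

*General $\nu$.* Let $y\in\{-1,1\}^2\times[0,1]$, and define $\rho$ through
$$\partial_a\rho(y,a)=a-y_1+\begin{cases}y_2\,y_3^\nu\,\zeta(a/y_3),&s\ge\nu,\\y_3^{1+s}\zeta(a/y_3)^2,&s<\nu.\end{cases}$$
The last term is read as zero when $y_3=0$. This score is bounded and uniformly $\nu$-Hölder in $a$. Let $Y_1$ and $Y_2$ be independent. Under $P^q$, their means are $q$ and $0$, and $Y_3=0$. Under $P_\pm$, both have mean $\pm\delta$, and $Y_3=h$. The required properties follow, since $\delta h^\nu=h^{1+s}$ when $s\ge\nu$.

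*The shift.* In either model, $\bar P$ is regular and $a(\bar P)=0$. Write $a_\pm=a(P_\pm)$. If $s\ge\nu$, then $h\ge\delta$ and $a_\pm=\pm\delta/(1\pm h^s)$. If $s<\nu$, then $a_\pm=\pm\delta\{1+O(\delta^s)\}$ and $a_\pm=\pm\delta-\delta^{s-1}a_\pm^2$. In both cases,
$$a_\pm=\varepsilon\pm\delta_1,\qquad\delta_1\asymp\delta,\qquad|\varepsilon|\asymp\delta^{1+\omega}.\tag{B.1}$$

### B.2 The Design and a Mixture Bound

Split $[0,1]$ into $N$ equal intervals, and let $I_a$ be the middle half of the $a$th. Let $X_1$ and $X_2$ be independent and uniform on $\bigcup_aI_a$. The other covariates are independent of these and have any fixed law.

For $\sigma\in[-1,1]^N$, rescaled smooth bumps with disjoint supports give a function $f_\sigma$ equal to $\sigma_a$ on $I_a$. Its Hölder norm of any fixed order $p$ is $O(N^p)$. For sign vectors $\sigma,\tilde\sigma$ and $0<r\lesssim N^{-1/\alpha}$, the function
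$$\tfrac12\big\{|rf_\sigma(x_1)+rf_{\tilde\sigma}(x_2)|-|rf_\sigma(x_1)-rf_{\tilde\sigma}(x_2)|\big\}\tag{B.2}$$
equals $r\sigma_a\tilde\sigma_b$ on $I_a\times I_b$. For large $N$ it lies in $\mathcal A(\alpha,A)$ by Lemma 1, even after a small constant is added. Constants in $[-1,1]$ lie in each $\mathcal A(\alpha_l,A)$ for large $A$.

Let $G_\pm$ be laws of $(T,Y)$ with average $\bar G$. Write $dG_\pm/d\bar G=1\pm u$ and $v=\int u^2\,d\bar G\le1$. Consider two hypotheses. Under the first, $(T,Y)\sim\bar G$ at every $x$. Under the second, uniform signs $\sigma,\tilde\sigma$ are drawn once, and $(T,Y)\sim G_{\sigma_a\tilde\sigma_b}$ on $I_a\times I_b$.

Let $S_1,S_2$ be independent averages of $N$ random signs. If $N\ge4nv$, the $\chi^2$ divergence of the second sample law from the first satisfies
$$1+\chi^2=\mathbb E(1+vS_1S_2)^{2n}\le\mathbb Ee^{2nvS_1S_2}\le\mathbb Ee^{2n^2v^2S_1^2/N}\le\Big(1-\frac{4n^2v^2}{N^2}\Big)^{-1/2}\le\frac2{\sqrt3}.$$
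The middle steps use $\mathbb Ee^{\lambda S_l}\le e^{\lambda^2/(2N)}$, the second time after integrating over a Gaussian $\lambda$. So the total variation distance is at most $1/4$.

Suppose $\theta_{0m}$ has the same value under $G_+$ and $G_-$, and that this differs by $\Delta$ from its value under $\bar G$. Le Cam's two-hypothesis bound then gives minimax risk at least $3\Delta^2/32$.

### B.3 The Three Terms

*First term.* Make the arms equally likely. Give arm $m$ the law $P^{\delta\sigma_a}$ when $x_1\in I_a$, where $\sigma\in\{0,1\}^N$, and give the other arms $P^0$. Then $\theta_{0m}=\delta f_\sigma(x_1)$ and the other components vanish. Take $N=\lceil n^{\alpha_m/(2+\alpha_m)}\rceil$ and $\delta=cN^{-1/\alpha_m}$, so that $\theta_{0m}\in\mathcal A(\alpha_m,A)$. Sample laws that differ in one coordinate of $\sigma$ have Kullback–Leibler divergence $O(n\delta^2/N)=O(c^2)$. For small $c$, Assouad's lemma (Tsybakov, 2009, Theorem 2.12) bounds the risk below by a multiple of $\delta^2\asymp n^{-2/(2+\alpha_m)}$.

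If $\alpha_m=\alpha$, this term dominates the other two. Otherwise, relabel so that $\alpha_1=\alpha$. Below, the arms other than $1$ and $m$ have probability $1/m$ and law $P^0$.

*Second term.* Under $G_\pm$, arm $1$ has probability $(1\pm\frac12)/m$ and law $P^{\pm\delta}$. Arm $m$ has probability $(1\mp\frac12)/m$ and law $P^{\mp\delta}$. Thus $\theta_{01}=\pm\delta$ and $\theta_{0m}=0$. Under $\bar G$, both arms have law $P^{\delta/2}$, so $\theta_{0m}=\delta$. Take $N=4n$ and $\delta=N^{-1/\alpha}$. By (B.2), all of these distributions lie in $\mathcal P$. Section B.2 gives a lower bound of order $n^{-2/\alpha}$.

*Third term.* Under $G_\pm$, the arms are equally likely. Arm $1$ has law $P_\pm$ and arm $m$ has law $P^{\mp\delta_1}$. By (B.1), $\theta_{01}=\varepsilon\pm\delta_1$ and $\theta_{0m}=\varepsilon$. Under $\bar G$ we have $\theta_0=0$, and $v\lesssim\delta^2$. Take $N=\lceil n^{\alpha/(2+\alpha)}\rceil$ and $\delta=cN^{-1/\alpha}$, with $c$ small enough that $4nv\le N$. Membership in $\mathcal P$ again follows from (B.2). Section B.2 gives a lower bound of order $\varepsilon^2\asymp n^{-2(1+\omega)/(2+\alpha)}$.

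The largest of the three bounds is at least a third of their sum. ∎
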